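\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Oscillations of the $k$-spacings process]{Exact strong laws for the oscillation modulus of the $k$-spacings empirical process along a single sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Lo proved strong limit theorems for the oscillation modulus of a distributional copy of the empirical process of $N$ non-overlapping uniform $k$-spacings. We treat the process itself, computed from one infinite sequence of observations. For fixed $k$, and for $k\to\infty$ with $\log k=o(\log N)$, we find the exact almost sure lower and upper limits in each of his four ranges of bandwidths. For $k\ge2$ they generally differ from those of the iid case. Stute's strong law fails, for fixed $k\geq3$ the upper limit has a phase transition at the bandwidth $N^{-1/(k-1)}$, and for the bandwidths $(\log N)^{-c}$ the upper limit involves a single logarithm. In the same four ranges, the limits in probability, and the strong limits for a suitable copy, hold with no condition on $k$.
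\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Let $U_1,U_2,\dots$ be one infinite sequence of independent random variables, uniform on $(0,1)$. We call $U_1,\dots,U_{n-1}$ the \emph{sample of order $n$}, and write
\[
0=U_{0,n}\le U_{1,n}\le\dots\le U_{n-1,n}\le U_{n,n}=1
\]
for its order statistics together with the endpoints. Given $N$ and a step $k=k(N)\ge1$, put $n=Nk$. The non-overlapping $k$-spacings are
\[
D_{i,N}=U_{ik,n}-U_{(i-1)k,n},\qquad 1\le i\le N .
\]
With $H_k$ the gamma distribution function of shape $k$ and scale one, their reduced empirical process and its oscillation modulus at the bandwidth $a_N$ are
\begin{gather*}
\alpha_N(t)=N^{-1/2}\sum_{i=1}^N\big(\one\{H_k(nD_{i,N})\le t\}-t\big),\qquad 0\le t\le1,\\
\omega_N=\sup_{|t-t'|\le a_N}|\alpha_N(t)-\alpha_N(t')| .
\end{gather*}
We consider four cases. No monotonicity of $a_N$ or $k(N)$ is assumed.
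\begin{itemize}
\item[(I)] $Na_N/\log N\to\infty$ and $\log(1/a_N)/\log\log N\to\infty$.
\item[(II)] $a_N=cN^{-1}\log N$, with $c>0$.
\item[(III)] $a_N=(\log N)^{-c}$, with $c>0$.
\item[(IV)] $a_N=c_NN^{-1}\log N$, with $c_N\to0$ and $\log(1/c_N)=o(\log N)$.
\end{itemize}

For the empirical process of an iid sample, the strong law in case (I) is due to Stute \cite{St}, and the other cases were studied by Mason, Shorack and Wellner \cite{MSW}. Lo \cite{Lo1} carried these results over to processes $\bar\alpha_N$ which have the law of $\alpha_N$ for each separate $N$. His step is either fixed or tends to infinity subject to $a_N\le k^{k(\delta-2)}\exp(-k^\delta/2)$ for some $\delta>2$, which forces $k=o(\sqrt{\log N})$.

Gaussian approximations for fixed $k$ were given by Aly, Beirlant and Horv\'ath \cite{ABH}. They were recently refined by Bouzebda and Nessigha \cite{BN}, who also prove a functional law in probability for the increments of the quantile process, and who describe Dindar's earlier functional law for $k=1$. These approximations identify the law of the approximating process for one $N$ at a time. The almost sure limits of $\omega_N$, however, depend on the joint law of the sequence $(\alpha_N)$. Our aim is to determine them.

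Put $\rho_N=\log(1/a_N)/\log N$ and
\[
g_k(\rho)=\begin{cases}\sqrt{\rho/k}+\sqrt{1-1/k},&(k-1)\rho\le1,\\ \sqrt{1+\rho},&(k-1)\rho\ge1,\end{cases}
\qquad g_\infty(\rho)=\sqrt{1+\rho}.
\]
Let $h(x)=x\log x-x+1$. Let $\beta_k(c)$ be the largest $x$ for which some $y\ge0$ satisfies
\[
k\,h\Big(\frac{x+(k-1)y}{k}\Big)\le\frac1c,\qquad h(x)+(k-1)h(y)\le\frac2c .
\]
Thus $\beta_1(c)$ is the root of $h=1/c$ in $(1,\infty)$. Let $\beta_\infty(c)$ be the root of $h=2/c$ in $(1,\infty)$.

\begin{theorem}\label{t1}
Let $k\ge1$ be fixed. The following statements hold almost surely.

\noindent In case {\rm(I)},
\[
\liminf_{N\to\infty}\frac{\omega_N}{\sqrt{2a_N\log(1/a_N)}}=1,\qquad
\limsup_{N\to\infty}\frac{\omega_N}{g_k(\rho_N)\sqrt{2a_N\log N}}=1 .
\]
In case {\rm(II)}, the lower and upper limits of $\omega_N/\sqrt{2a_N\log(1/a_N)}$ are
\[
\sqrt{c/2}\,(\beta_1(c)-1)\quad\text{and}\quad\sqrt{c/2}\,(\beta_k(c)-1).
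\]
In case {\rm(III)} with $k\ge2$,
\[
\liminf_{N\to\infty}\frac{\omega_N}{\sqrt{2a_N\log\log N}}=\sqrt{(c-1)_+},\qquad
\limsup_{N\to\infty}\frac{\omega_N}{\sqrt{2a_N\log N}}=\sqrt{1-\frac1k}.
\]
In case {\rm(III)} with $k=1$, the lower and upper limits of $\omega_N/\sqrt{2a_N\log\log N}$ are $\sqrt c$ and $\sqrt{1+c}$.

\noindent In case {\rm(IV)},
\[
\lim_{N\to\infty}\frac{N^{1/2}\log(1/c_N)}{\log N}\,\omega_N=1 .
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $k\to\infty$ with $\log k=o(\log N)$. In cases {\rm(I)--(III)}, the conclusions of Theorem \ref{t1} for $k\ge2$ hold with $g_\infty$, $\beta_\infty$ and $1$ in place of $g_k$, $\beta_k$ and $\sqrt{1-1/k}$. In case {\rm(IV)}, put
\[
\kappa_N=\frac{\log k}{\log(1/c_N)},\qquad \chi_N=\frac1{\max(1/2,\,1-\kappa_N)} .
\]
Then, almost surely,
\[
\liminf_{N\to\infty}\frac{N^{1/2}\log(1/c_N)}{\log N}\,\omega_N=1,\qquad
\limsup_{N\to\infty}\frac{N^{1/2}\log(1/c_N)}{\chi_N\log N}\,\omega_N=1 .
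\]
\end{theorem}

For arbitrary steps, define $b_N>0$ by $Na_N\,h(1+b_N/(Na_N))=\log(1/a_N)$. Then
\[
b_N\sim\begin{cases}\sqrt{2Na_N\log(1/a_N)}&\text{in cases (I) and (III)},\\
c(\beta_1(c)-1)\log N&\text{in case (II)},\\
\log N/\log(1/c_N)&\text{in case (IV)}.\end{cases}
\]

\begin{theorem}\label{t3}
Let $k(N)\ge1$ be any sequence of integers. In each of the four cases, $N^{1/2}\omega_N/b_N\to1$ in probability. In cases {\rm(I)}, {\rm(II)} and {\rm(IV)}, the lower limit of this ratio is $1$ almost surely.
\end{theorem}

\begin{corollary}\label{c1}
For any $k(N)$, and in each of the four cases, there are processes $\bar\alpha_N$, distributed as $\alpha_N$ for each $N$, whose moduli satisfy $N^{1/2}\bar\omega_N/b_N\to1$ almost surely.
\end{corollary}

\begin{remark}
Corollary \ref{c1} contains Theorems 1 and 2 of \cite{Lo1}, whose norming we read as that of \cite{St,MSW}. It removes the condition on $k$, and in case (IV) it replaces the upper bound $2$ by the limit $1$.

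For $k=1$ the constants of Theorem \ref{t1} are those of the iid case. For $k\ge2$ we have $g_k(\rho)\ge\sqrt{2\rho}$ on $[0,1]$. So in case (I) the upper limit under Stute's norming is at least $\sqrt2$, and it is infinite if $\rho_N\to0$. In particular, the upper limits stated in \cite[Theorem 6]{Lo2} do not hold for $k\ge2$ when the $\alpha_N$ come from one sequence. The argument given there uses an equality in law that is valid only for each separate $N$.
\end{remark}

\begin{remark}
The new constants arise because each new observation shifts all the blocks on its right. The count of \emph{overlapping} $k$-spacings with length in a given interval changes slowly with $N$, but the choice of those which enter $\alpha_N$ is quickly renewed. The slow part is maximized over about $1/a_N$ intervals, and the fast part over about $N$ times as well. The resulting variational problem has the form of the one for Derrida's generalized random energy model \cite{De} with two levels. We do not determine the upper limits when $k$ grows like a power of $N$.
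\end{remark}

\section{Technical lemmas}

Throughout, one of the four cases holds and $N$ is large. We write $a=a_N$, $b=b_N$, $\rho=\rho_N$ and
\[
\lambda=Na,\quad L=\log\frac1a,\quad M=\log N,\quad s=\sqrt{\lambda M},\quad \Psi(t)=\lambda h(1+t/\lambda).
\]
Thus $\Psi(b)=L=O(M)$, $b\ge\sqrt{2\lambda L}$ and $b\to\infty$. In cases (I)--(III) we also have $M=O(b)$ and $b=O(s)$. In case (IV), $\lambda=o(b)$. The ratio $\Psi(t)/t$ increases and $\Psi(t)/t^2$ decreases. Hence multiplying $t$ or $\lambda$ by $1+o(1)$ multiplies $\Psi(t)$ by $1+o(1)$.

Let $\mu$ be the law with distribution function $H_k$. A \emph{window} is an interval $J=(y,y']$ with $0\le y<y'\le\infty$, and its \emph{mass} is $\mu(J)$. For $r\in\mathbb Z_k$ put
\begin{gather*}
W_{n,r}(J)=\#\{0\le i\le n-k:\ i\equiv r,\ n(U_{i+k,n}-U_{i,n})\in J\}-N\mu(J),\\
T_n(J)=\sum_rW_{n,r}(J),\qquad \Lambda_N(a')=\sup_{\mu(J)\le a'}|W_{n,0}(J)| .
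\end{gather*}
Then $\Lambda_N:=\Lambda_N(a)=N^{1/2}\omega_N$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. The phrase ``$X=o(t)$ w.o.p.'' means that $|X|\le\eps t$ w.o.p.\ for each $\eps>0$. Such estimates will be uniform in the windows and indices involved, so polynomially many of them may be imposed at once. We use the following standard facts.

\smallskip
\noindent(F1) \emph{Bennett's inequality} \cite{SW}. Let $X$ be a sum of independent centred variables bounded by $1$, with variance at most $V$. Then
\[
P(X\ge t)\le e^{-Vh(1+t/V)}\le \exp\{-\tfrac t2\log(1+t/V)\}.
\]
In particular, if $M=O(t)$ and $VM=o(t^2)$, then $X=o(t)$ w.o.p.

\smallskip
\noindent(F2) \emph{Kolmogorov's lower bound} \cite[Theorem 5.2.2]{Sto}. Let $X$ be a sum of independent centred variables bounded by $\tau$, with variance $V$. If $x\to\infty$ and $x\tau=o(\sqrt V)$, then $P(X>x\sqrt V)\ge e^{-(1+o(1))x^2/2}$.

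\smallskip
\noindent(F3) Let $X$ be binomial $(m,p)$ with $p\le1/2$. For integers $1\le R\le m$ we have $P(X\ge R)\ge(mp/R)^Re^{-2mp}$. If $p\to0$, $t\to\infty$, $t^2/(mp)\to\infty$ and $t=o(m)$, then $\log P(X>mp+t)\sim-mp\,h(1+t/(mp))$, by Stirling's formula.

\smallskip
\noindent(F4) The coordinates of a multinomial vector are negatively associated \cite{JP}. Consider events saying that distinct coordinates exceed given levels. The probability that several of them all occur, or all fail, is at most what it would be under independence. If the expected number that occur is $m$, then at least $m/2$ occur with probability at least $1-e^{-m/8}$.

\smallskip
\noindent(F5) For an iid sample of size $N$ from $\mu$, and $a\le\delta\le1/2$, the probability that some window of mass at most $a$ has a centred count larger than $t$ in absolute value is at most $20a^{-1}\delta^{-3}\exp\{-(1-\delta)^4\Psi(t)\}$. See \cite{MSW} or \cite[Section 14.2]{SW}.

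\smallskip
\noindent(F6) A uniform sample of size $m$ or $m-1$ is a Poisson process of rate $m$ on $(0,1)$, conditioned on an event of probability at least $1/(C\sqrt m)$. The atoms of a Poisson law with mean $m\eta$ are at most $C/\sqrt{m\eta}$. Therefore the law of the restriction of the sample to a set of length $1-\eta$ is at most $C\eta^{-1/2}$ times the corresponding Poisson law.

\smallskip
As in \cite{Lo1}, the first task is to control the effect of a change of scale on $\mu$. The following bounds are uniform in $k$.

\begin{lemma}\label{l1}
We have $\int e^{|y-k|/(2\sqrt k)}d\mu(y)\le3$. For every window $J$ and real $v$,
\[
\int_J|y-k|\,d\mu\le2\sqrt k\,\mu(J)\log\frac3{\mu(J)},\qquad|\mu(e^vJ)-\mu(J)|\le3\sqrt k|v| .
\]
If $\mu(J)\le p\le1/2$ and $8\sqrt k|v|\log(1/p)\le1$, then
\[
|\mu(e^vJ)-\mu(J)|\le8\sqrt k|v|\,p\log(1/p).
\]
\end{lemma}

\begin{proof}
For $|\theta|\le1/2$ we have $\int e^{\theta(y-k)}d\mu=e^{-k\theta}(1-\theta)^{-k}\le e^{k\theta^2}$. This gives the first bound, and Jensen's inequality for $\mu(\cdot\mid J)$ gives the second. The function $m(v)=\mu(e^vJ)$ has derivative $\int_{e^vJ}(k-y)d\mu$. So $|m'|\le2\sqrt k\,m\log(3/m)\le3\sqrt k$. As long as $m\le2p$ we have $|m'|\le8\sqrt k\,p\log(1/p)$, and the condition on $v$ prevents $m$ from exceeding $2p$.
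\end{proof}

We use the exponential representation of spacings \cite{Py} in the following form. Let $S$ be gamma with shape $n$ and independent of all the $U_i$. Then $E_i=S(U_{i,n}-U_{i-1,n})$, $1\le i\le n$, are independent standard exponentials. Define $W^\circ_r$ like $W_{n,r}$, with $Y_i=E_{i+1}+\dots+E_{i+k}$ in place of $n(U_{i+k,n}-U_{i,n})$. Up to an error of at most $1$, it is the centred count of an iid sample from $\mu$.

By Chernoff's bound, the event $\Omega_N=\{|\log(S/n)|\le L/\sqrt n\}$ fails with probability at most $2e^{-L^2/3}$. By independence,
\begin{equation}\label{e1}
P(F)\le2P(F\cap\Omega_N)\quad\text{for every event $F$ determined by the $U_i$.}
\end{equation}
On $\Omega_N$, Lemma \ref{l1} shows that multiplication by $S/n$ or $n/S$ changes a mass of at most $2a$ by $O(aL^2/\sqrt N)$. Since $\sqrt NaL^2=o(b)$, we obtain
\begin{equation}\label{e2}
W_{n,r}(J)=W_r^\circ(SJ/n)+o(b)\quad\text{on $\Omega_N$, uniformly for }\mu(J)\le2a .
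\end{equation}

\begin{lemma}\label{l2}
Let $k(N)$ be arbitrary, let $a'\sim a$, and fix $x>0$. Then
\begin{align}
P(\Lambda_N(a')>t)&\le\exp\{L-(1+o(1))\Psi(t)\}\qquad(t\ge xb),\label{e3}\\
P(\Lambda_N(a')\le xb)&\le2\exp\{-e^{L-(1+o(1))\Psi(xb)}\}.\label{e4}
\end{align}
In case {\rm(III)}, $P(\Lambda_N(a')>xb)=a^{x^2-1+o(1)}$ for $x>1$.
\end{lemma}

\begin{proof}
Let $\Lambda^\circ$ be the modulus formed from $W_0^\circ$. It satisfies \eqref{e3} by (F5), with $\delta\to0$ slowly. It satisfies \eqref{e4}, without the factor $2$, by (F3) and (F4) applied to $\lfloor1/a'\rfloor$ disjoint windows of mass $a'$. On $\Omega_N$, \eqref{e2} gives
\[
\Lambda^\circ(a^-)-o(b)\le\Lambda_N(a')\le\Lambda^\circ(a^+)+o(b)
\]
with deterministic $a^\pm\sim a$. Now \eqref{e1} proves both inequalities. In case (III), $\Psi(xb)\sim x^2L$, so the two bounds for $\Lambda^\circ$ prove the last assertion for $\Lambda^\circ$. It passes to $\Lambda_N$ because $P(\Omega_N^c)$ is smaller than every power of $a$.
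\end{proof}

Cut $(0,\infty)$ into $\lceil M/a\rceil$ intervals of equal mass. A \emph{grid window} is a window of mass at most $2a$ which is a union of such intervals. There are $O(M^2/a)$ grid windows. The next lemma allows us to replace a window by the largest grid window inside it.

\begin{lemma}\label{l3}
Assume one of {\rm(I)--(III)}, and fix $C$. For an iid sample of size $m\le2N$ from $\mu$, w.o.p.\ the centred counts of all windows with $m\mu(J)\le C\lambda/M$ are uniformly $o(b)$. Also, for each $r$,
\[
\sup_{\mu(J)\le Ca/M}\big(|W_r^\circ(J)|+|W_{n,r}(J)|\big)=o(b)\quad\text{w.o.p.}
\]
\end{lemma}

\begin{proof}
Bracket each window between two intervals whose ends are quantiles of $\mu$ of orders $i/N$. This changes the expected count by $O(1)$. Apply (F1) to these $O(N^2)$ intervals, with $V=O(\lambda/M)$ and $t=b$. The assertion about $W_{n,r}$ follows by \eqref{e1} and \eqref{e2}.
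\end{proof}

We next show that the overlapping count varies slowly.

\begin{lemma}\label{l4}
Let $k$ be fixed and assume one of {\rm(I)--(III)}. For $N\le N'\le(1+\delta)N$ put $n'=kN'$, $q=n'/n$ and
\[
\Delta=\sup_{\mu(J)\le2a}|T_{n'}(qJ)-T_n(J)| .
\]
{\rm(a)} If $\delta=O(M^{-2})$, then $\Delta=o(b)$ w.o.p.

\noindent{\rm(b)} In case {\rm(III)}, if $\delta=O(L^{-2})$, then $P(\Delta>\eps b)=O(M^{-p})$ for all $\eps,p>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{l1}, multiplication by $q$ at most doubles the bounds $2a$ and $a/M$ on a mass. The proof of Lemma \ref{l3} applies also at order $n'$. So it suffices to consider a single grid window $J$.

Call $U_n,\dots,U_{n'-1}$ new points. Let $\xi_i$ indicate that the $i$th overlapping $k$-spacing of order $n$ has length in $J/n$ and contains a new point. Let $\xi_i'$ indicate that the $i$th one of order $n'$ has length in $J/n$ and that at least one of its $k+1$ points is new. All other $k$-spacings with length in $J/n$ are common to the two samples. Put
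\[
\pi=\int_J(1-e^{-(q-1)y})d\mu=\mu(J)-q^{-k}\mu(qJ),\qquad\pi'=(1-q^{-k-1})\mu(qJ).
\]
Both are $O(\delta aL)$ by Lemma \ref{l1}, and $n'\pi'-n\pi=n'\mu(qJ)-n\mu(J)$. Hence
\[
T_{n'}(qJ)-T_n(J)=\sum_i(\xi_i'-\pi')-\sum_i(\xi_i-\pi)+O(1).
\]
Split each sum at its middle index. By the reflection $u\mapsto1-u$, it suffices to bound the first halves. Outside an event of probability $O(e^{-N/C})$, these are determined by the points in $(0,2/3)$. By (F6) we may therefore, at the cost of a constant factor, take the old and new points to be independent Poisson processes on $(0,\infty)$ of rates $n$ and $n'-n$.

In that model, $(\xi_i)$ and $(\xi'_i)_{i\ge1}$ are stationary and $k$-dependent, with means $\pi$ and $\pi'$. Up to $O(1)$, each half is a sum of $k+1$ centred binomial variables of variance $O(\delta\lambda L)$. Now (F1) proves (a). In (b) it gives the bound $C\exp(-L^2/C_\eps)$, which suffices because $L=c\log M$.
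\end{proof}

In cases (I) and (III) put $\varphi(u)=u^2/2$. In case (II) put $\varphi(u)=c\,h(1+u/\sqrt c)$, with $\varphi=\infty$ on $(-\infty,-\sqrt c)$. Then $\Psi(us)/M\to\varphi(u)$ for $u\geq0$. The Legendre transform of $\varphi$ is
\[
\varphi^*(\theta)=\lim_{N\to\infty}\frac\lambda M\Big(e^{\theta M/s}-1-\frac{\theta M}s\Big).
\]

\begin{lemma}\label{l5}
Let $k\ge2$ be fixed and assume one of {\rm(I)--(III)}. For $a'\sim a$ and fixed $\theta\in\mathbb R^k$ and $z>0$,
\[
P\Big(\sup_{\mu(J)\le a'}\sum_r\theta_r\frac{W_{n,r}(J)}s>\sum_r\varphi^*(\theta_r)+\rho+z\Big)\le N^{-z+o(1)} .
\]
\end{lemma}

\begin{proof}
By \eqref{e1}, \eqref{e2} and Lemma \ref{l3}, we may work with $W_r^\circ$ and with $N^{\rho+o(1)}$ grid windows of mass at most $(1+o(1))a$. Fix such a window $J=(y,y']$. Put $\xi_i=\one\{Y_i\in J\}$ and $\pi_i=P(Y_i\in J\mid E_1,\dots,E_{i+k-1})$.

We claim that $E\pi_i^2=o(a)$ uniformly in $J$. If $y'-y\le\eps$, then $\pi_i\le\eps$ and $E\pi_i^2\le\eps\mu(J)$. Otherwise $\mu(J)\ge(1+y)^{k-1}e^{-y}/C_\eps$, which forces $y\to\infty$. In this case let $G=Y_i-E_{i+k}$, a gamma variable of shape $k-1$. Then
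\[
E\pi_i^2\le E\min(1,e^{2(G-y)})\le Cy^{k-2}e^{-y}=o(\mu(J)).
\]
This proves the claim. Along a residue class the $\pi_i$ are iid, so (F1) gives $\sum_{i\equiv r}\pi_i=N\mu(J)+o(s)$ w.o.p.

Put $\vartheta_i=\theta_rM/s$ for $i\equiv r$. These numbers are bounded. Successive conditioning shows that $X=\sum_i\{\vartheta_i\xi_i-(e^{\vartheta_i}-1)\pi_i\}$ satisfies $Ee^X\le1$. Moreover, w.o.p.,
\[
X\ge M\Big\{\sum_r\theta_rW_r^\circ(J)/s-\sum_r\varphi^*(\theta_r)-o(1)\Big\}.
\]
Markov's inequality and a union bound over $J$ finish the proof.
\end{proof}

We now turn to the fast part of the process. For the rest of this section, $2\le k=N^{o(1)}$. Fix $0<\gamma<1/6$, and put
\[
B=\lceil N^\gamma\rceil,\qquad\eta=M^{-2},\qquad\ell=\lfloor(1-2\eta)N/B\rfloor .
\]
Divide $(0,1)$ into $B+1$ \emph{corridors} of length $\eta/(B+1)$, alternating with $B$ \emph{cells} of length $(1-\eta)/B$. W.o.p.\ each cell contains at least $k\ell+k$ points of the sample of order $n$. If $P_{\nu,1}<P_{\nu,2}<\cdots$ are the points in cell $\nu$, set
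\[
Y_{\nu,i}=n(P_{\nu,i+k}-P_{\nu,i}),\qquad1\le i\le k\ell .
\]
On the exceptional event set all $Y_{\nu,i}=0$. The \emph{phase} $\sigma_\nu^*\in\mathbb Z_k$ is minus the number of sample points to the left of cell $\nu$. The spacing $Y_{\nu,i}$ enters $\alpha_N$ exactly when $i\equiv\sigma^*_\nu$.

For a bounded function $f$ and $\sigma\in\mathbb Z_k^B$ define
\begin{gather*}
Z_{\nu,r}(f)=\sum_{i\equiv r}\Big(f(Y_{\nu,i})-\int f\,d\mu\Big),\qquad X_{\nu,r}=Z_{\nu,r}-\frac1k\sum_{r'}Z_{\nu,r'},\\
\bar Z=\frac1k\sum_{\nu,r}Z_{\nu,r},\qquad Z^\sigma=\sum_\nu Z_{\nu,\sigma_\nu}=\bar Z+\sum_\nu X_{\nu,\sigma_\nu},\\
\Gamma_\nu(f,f')=\frac1k\sum_rX_{\nu,r}(f)X_{\nu,r}(f').
\end{gather*}
Sets are identified with their indicators. Let $Q$ be the uniform law of $\sigma$ on $\mathbb Z_k^B$, the array $(Y_{\nu,i})$ being held fixed.

Let $P^\circ$ be the law under which $Y_{\nu,i}=E_{\nu,i}+\dots+E_{\nu,i+k-1}$, with independent standard exponentials $E_{\nu,i}$. Apply (F6) to the union of the cells, and prolong the Poisson process of each cell independently. For every event $F$ concerning the array, this gives
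\begin{equation}\label{e5}
P(F)\le CM\,P^\circ(F)+O(N^{-p})\quad\text{for all }p .
\end{equation}

\begin{lemma}\label{l6}
In cases {\rm(I)--(III)}, $\sup_{\mu(J)\le a}|W_{n,0}(J)-Z^{\sigma^*}(J)|=o(b)$ w.o.p. In all cases, w.o.p., $W_{n,0}(J)\ge Z^{\sigma^*}(J)-\lambda$ whenever $\mu(J)\le a$.
\end{lemma}

\begin{proof}
The difference is the centred count of the $N-B\ell\le3\eta N$ spacings $nD_{i,N}$ whose left end is not among the first $k\ell$ points of a cell. This proves the second assertion.

Select disjoint $k$-spacings by the same rule from a Poisson process of rate $n$ on $(0,\infty)$. Whether a spacing is selected is determined by the process up to its left end. So the selected lengths, multiplied by $n$, are iid with law $\mu$. Apply Lemma \ref{l3} to the first $N-B\ell$ of them, and then condition on having $n-1$ points in $(0,1)$. This costs a factor $O(\sqrt n)$. Cutting the last spacing at $1$ changes each count by at most one.
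\end{proof}

The next lemma reduces almost sure statements to estimates for a single $N$.

\begin{lemma}\label{l7}
Let $\mathcal S_N\subset\mathbb Z_k^B$ be a random set determined by the array $(Y_{\nu,i})$.

\noindent{\rm(a)} $E\,Q(\mathcal S_N)\le2P(\sigma^*\in\mathcal S_N)+o(1)$.

\noindent{\rm(b)} If $P(Q(\mathcal S_N)\ge N^{-1+5\gamma})\to1$, then almost surely $\sigma^*\in\mathcal S_N$ for infinitely many $N$.
\end{lemma}

\begin{proof}
Put $m=\lceil N^{4\gamma}\rceil$. Let $\mathcal G_N$ be generated by the $U_i$ with $i<n-m$ and by the variables $U_i\one\{U_i\text{ lies in a cell}\}$ with $n-m\le i<n$. The array is $\mathcal G_N$-measurable. So is the number $m'$ of unrevealed points. It is binomial $(m,\eta)$, hence $m'\ge B^3$ w.o.p.

Given $\mathcal G_N$, these $m'$ points choose their corridors uniformly and independently. The vector $\sigma^*$ is a bijective affine function of their numbers, modulo $k$, in the first $B$ corridors. When $m'\ge B^3$, the Fourier coefficient of this vector of numbers at a nonzero $\xi\in\mathbb Z_k^B$ has modulus
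\[
\Big|\frac{1+\sum_\nu e^{2\pi\mathrm i\xi_\nu/k}}{B+1}\Big|^{m'}\le\Big(1-\frac{2-2\cos(\pi/k)}{B+1}\Big)^{m'}\le e^{-B^2/k^2}.
\]
Since $k^Be^{-B^2/k^2}\to0$, Fourier inversion gives
\begin{equation}\label{e6}
P(\sigma^*\in\mathcal S_N\mid\mathcal G_N)\ge\tfrac12Q(\mathcal S_N)\quad\text{on }\{m'\ge B^3\}.
\end{equation}
This proves (a).

For (b), take $N_0$ large. Some value of $k$ occurs for $N_0^{1-o(1)}$ indices in $[N_0,2N_0]$. Among these choose $N_1<\dots<N_R$ with gaps at least $\lceil(2N_0)^{4\gamma}\rceil$ and $R=N_0^{1-4\gamma-o(1)}$. The fields $\mathcal G_{N_i}$ increase, and the event $\{\sigma^*\in\mathcal S_{N_i}\}$ at index $N_i$ belongs to $\mathcal G_{N_{i+1}}$.

Call $i$ good if, at index $N_i$, we have $m'\ge B^3$ and $Q(\mathcal S_{N_i})\ge q:=(2N_0)^{-1+5\gamma}$. This event belongs to $\mathcal G_{N_i}$. By Markov's inequality, at least $R/2$ indices are good with probability tending to one. By \eqref{e6}, the probability that the first $\lceil R/2\rceil$ good indices exist and all fail is at most $(1-q/2)^{R/2}$, which tends to zero. Thus the probability that $\sigma^*\in\mathcal S_N$ for some $N\ge N_0$ tends to one. These events decrease with $N_0$, so each has probability one.
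\end{proof}

For a Borel set $A$, let $|A|$ denote its Lebesgue measure divided by $\sqrt k$. A \emph{mark} of $J$ is a pair $(\nu,i)$ with $Y_{\nu,i}\in J$.

\begin{lemma}\label{l8}
The following hold under $P^\circ$. In {\rm(b)} and {\rm(c)}, $J$ is a window with $\mu(J)=a$ and $|J|=O(a)$.

\noindent{\rm(a)} $E^\circ\Gamma_\nu(A,A')=\ell\{(1-1/k)\mu(A\cap A')+O(|A|\mu(A'))\}$ for Borel sets $A,A'$.

\noindent{\rm(b)} In cases {\rm(I)} and {\rm(III)}, for fixed $z,\eps>0$, w.o.p.
\[
Q\Big(Z^\sigma(J)-\bar Z(J)\ge(1-\eps)s\sqrt{2z(1-1/k)}\Big)\ge N^{-z-o(1)} .
\]
{\rm(c)} In cases {\rm(II)} and {\rm(IV)}, w.o.p.\ the number of cells containing a mark of $J$ is at least the number of marks minus $b^{2/3}$.

\noindent{\rm(d)} If $\mathcal J$ is a deterministic family of disjoint windows of mass $a$, and $t\ge b$, then w.o.p.
\[
Q\Big(\max_{J\in\mathcal J}Z^\sigma(J)\ge t\Big)\ge\frac1M\Big(\sum_{J\in\mathcal J}Q(Z^\sigma(J)\ge t)-N^{-2}\Big).
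\]
\end{lemma}

\begin{proof}
(a) Let $C_{ij}$ be the covariance of $\one_A(Y_{\nu,i})$ and $\one_{A'}(Y_{\nu,j})$. Then
\[
E^\circ\Gamma_\nu(A,A')=\ell(1-1/k)C_{11}-k^{-2}\sum_{0<|i-j|<k}C_{ij}.
\]
A gamma density of shape $d\ge1$ is bounded by $C/\sqrt d$. Hence $\mu(A)\le C|A|$. If $|i-j|=d<k$, then $Y_{\nu,i}$ contains $d$ exponentials absent from $Y_{\nu,j}$, so $|C_{ij}|\le C\sqrt{k/d}\,|A|\mu(A')$. Summation over $d$ proves (a).

(b) Apply (F1) to $Z_{\nu,r}(J)$ with $V=\lambda/B$ and $t=\eps'\sqrt{\lambda/M}$, where $\eps'>0$ is fixed. The exponent is $\frac t2\log(1+\eps'^2B/(Mt))$. This expression increases with $t$, and $t\to\infty$, so it eventually exceeds every multiple of $M$. Therefore $\max_{\nu,r}|X_{\nu,r}(J)|=o(\sqrt{\lambda/M})$ w.o.p.

The $Q$-variance of $Z^\sigma(J)$ is $\sum_\nu\Gamma_\nu(J,J)$. By (a), its mean is $(1-1/k+o(1))\lambda$. Its terms are independent and nonnegative, and by Jensen's inequality
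\[
E^\circ\Gamma_\nu(J,J)^2\le E^\circ Z_{\nu,0}(J)^4\le\ell a+3(\ell a)^2 .
\]
Use Chernoff's method with $e^{-x}\le1-x+x^2/2$ for $x\ge0$. It shows that the sum falls $\eps'\lambda$ below its mean with probability at most $\exp\{-\eps'^2\min(\lambda,B)/8\}$. Since $\lambda/M\to\infty$, the $Q$-variance is at least $(1-1/k-o(1))\lambda$ w.o.p. Now apply (F2) with $x=\sqrt{2zM}$.

(c) Given the earlier exponentials of its cell, each pair is a mark with probability at most $\sqrt k|J|$. Also $k\ell\sqrt k|J|\le N^{-\gamma+o(1)}$. So a given cell has at least $m$ marks with probability at most $N^{-(\gamma-o(1))m}$. By independence of the cells, the same bound holds for the probability that at least $m$ cells have two or more marks. Since $b\to\infty$, w.o.p.\ at most $b^{1/3}$ cells have several marks, and none has more than $b^{1/3}$.

(d) Let $\mathcal N(\sigma)$ count the $J\in\mathcal J$ with $Z^\sigma(J)\ge t$. For fixed $\sigma$ the window counts are multinomial, and $E^\circ\mathcal N(\sigma)\le a^{-1}e^{-\Psi(b)}=1$ by (F1). Hence $P^\circ(\mathcal N(\sigma)\ge m)\le1/m!$ by (F4). Therefore $E^\circ E_Q[\mathcal N;\mathcal N>M]\le a^{-1}/\lfloor M\rfloor!$, and $E_Q[\mathcal N;\mathcal N>M]\le N^{-2}$ w.o.p. On that event, $E_Q\mathcal N\le MQ(\mathcal N\ge1)+N^{-2}$.
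\end{proof}

\section{Proofs of the results}

\subsection*{Proof of Theorem \ref{t3}}
We have $\Psi(xb)\ge xL$ for $x>1$ and $\Psi(xb)\le xL$ for $x<1$. So \eqref{e3} and \eqref{e4} give the convergence in probability. Passing to a subsequence gives $\liminf\Lambda_N/b\le1$ a.s. In cases (I), (II) and (IV) we have $L/\log M\to\infty$, so \eqref{e4} is summable in $N$ for every $x<1$. The Borel--Cantelli lemma completes the proof. \qed

\medskip
We prove Theorems \ref{t1} and \ref{t2} together. By Theorem \ref{t3}, only the upper limits, and the lower limit in case (III), remain to be found.

Partition the integers of $[2^j,2^{j+1})$ into \emph{groups} on which $k$ is constant, and on which $N$ and $a_N$ vary by a factor of at most $1+\delta$, where $\delta=(kj)^{-2}$. This requires $O(j^5)$ groups if $k$ is fixed, and $2^{o(j)}$ groups in general. Within a group, each of our norming sequences varies by a factor $1+o(1)$.

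\subsection*{Proof of Theorem \ref{t1} in cases (I)--(III) for $k=1$}
Here $T_n=W_{n,0}$. Let $N$ be the first element of a group. By Lemmas \ref{l1} and \ref{l4}(a), there are $a^\pm\sim a$ such that, w.o.p., every $N'$ in the group satisfies
\[
\Lambda_N(a^-)-o(b)\le\Lambda_{N'}\le\Lambda_N(a^+)+o(b).
\]
In cases (I) and (II), \eqref{e3} with $t=xb$ and $x>1$ is summable over the groups. So $\Lambda_N/b\to1$ a.s. In case (III), \eqref{e4} with $x<1$ is summable over the groups, so $\liminf\Lambda_N/b=1$ a.s.

It remains to show that $\limsup\Lambda_N/b=\sqrt{1+1/c}$ in case (III). Form coarser groups with $\delta=(\log j)^{-2}$. There are $O(\log^2j)$ of them in $[2^j,2^{j+1})$. Lemma \ref{l4}(b) compares the first element of each group with the first element of the coarse group containing it, and the exceptional probabilities are summable. At the latter elements, Lemma \ref{l2} bounds the probability of exceeding $xb$ by $j^{-c(x^2-1)+o(1)}$. This is summable over the coarse groups when $x^2>1+1/c$.

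Conversely, let $N_i=\lfloor\exp(i^{1+\eps})\rfloor$. The samples $U_{N_{i-1}},\dots,U_{N_i-1}$ are independent, and their orders are $N_i(1-O(\log^{-2}N_i))$. By Lemma \ref{l2}, their moduli at any bandwidth asymptotic to $a_{N_i}$ exceed $xb_{N_i}$ with probability $i^{-(1+\eps)c(x^2-1)+o(1)}$. If $1<x^2<1+1/(c(1+\eps))$, this happens infinitely often a.s. By exchangeability, Lemma \ref{l4}(a) compares these samples with the full samples of order $N_i$. Let $\eps\to0$. \qed

\subsection*{Proof of the upper limits in cases (I)--(III) for $k\ge2$}
Let $\rho_0\in[0,1]$, with $\rho_0=1$ in case (II). For fixed $k$, call $(u,v)$ \emph{admissible} if, with $w=(u+(k-1)v)/k$,
\begin{equation}\label{e7}
k\varphi(w)\le\rho_0,\qquad\varphi(u)+(k-1)\varphi(v)\le1+\rho_0 .
\end{equation}
Let $u^*(\rho_0)$ be the largest admissible value of $|u|$. In cases (I) and (III),
\begin{equation}\label{e8}
\varphi(u)+(k-1)\varphi(v)=k\varphi(w)+\frac{(u-w)^2}{2(1-1/k)} .
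\end{equation}
Consequently
\[
u^*(\rho_0)=\sqrt2\max_{0\le p\le\rho_0}\Big\{\sqrt{p/k}+\sqrt{(1-1/k)(1+\rho_0-p)}\Big\}=\sqrt2\,g_k(\rho_0),
\]
because the expression in braces is concave with unconstrained maximum at $p=(1+\rho_0)/k$.

In case (II), an admissible $u<0$ has $u^2/2\le\varphi(u)\le2$. Then $(|u|,0)$ is admissible, since $\varphi(t)\le t^2/2$ for $t\ge0$ and $k\ge2$. Hence $u^*(1)=\sqrt c(\beta_k(c)-1)$.

In all three cases there is an optimal pair with $u>0$ and $0\le w\le u/k$. Indeed, a positive $v$ may be replaced by $0$, and if $w<0$ we may increase $v$ until $w=0$.

If $k\to\infty$, define $u^*(\rho_0)>0$ by $\varphi(u^*)=1+\rho_0$. Put $b^+=u^*(\rho)s$ in cases (I) and (III), and $b^+=u^*(1)s$ in case (II). We must prove that $\limsup\Lambda_N/b^+=1$ a.s.

\smallskip
\emph{The inequality $\le$.} If $k\to\infty$ and $x>1$, then \eqref{e3} gives $P(\Lambda_N>xb^+)\le N^{\rho-x(1+\rho)+o(1)}$, which is summable.

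Let $k$ be fixed. Apply Lemma \ref{l5} with $z=1+\eps$ to every $N$. Apply it also with $z=\eps$ and equal coordinates $\theta_r$ to the first elements of the groups, and extend the conclusion to every $N$ by Lemmas \ref{l1} and \ref{l4}(a). Both families of exceptional probabilities are summable. Let $\theta$ and $\eps$ run through rational values.

We find that the following holds almost surely. For any windows $J_N$ of mass at most $a_N$, the vectors $(\rho_N,(W_{n,r}(J_N)/s)_r)$ are bounded, and each limit point $(\rho_0,(u_r))$ satisfies
\[
\sum_r\{\theta_ru_r-\varphi^*(\theta_r)\}\le1+\rho_0,\qquad\theta_0\sum_ru_r-k\varphi^*(\theta_0)\le\rho_0
\]
for all $\theta$. Taking suprema gives $\sum_r\varphi(u_r)\le1+\rho_0$ and $k\varphi(k^{-1}\sum_ru_r)\le\rho_0$. By convexity, $u_0$ and the mean of the other $u_r$ form an admissible pair. So $|u_0|\le u^*(\rho_0)$, as required.

\smallskip
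\emph{The inequality $\ge$.} If $\liminf b^+/b\le1$, this follows from Theorem \ref{t3}. Otherwise take $\eps>0$ so small that $t=(1-2\eps)b^+\ge b$ for large $N$, and let $\gamma=\eps/6$. We shall find a family $\mathcal J$ of disjoint windows of mass $a$ such that
\begin{equation}\label{e9}
\sum_{J\in\mathcal J}Q(Z^\sigma(J)\ge t)\ge N^{-1+\eps-o(1)}
\end{equation}
outside an event of $P^\circ$-probability $o(1/M)$. By Lemma \ref{l8}(d) and \eqref{e5}, Lemma \ref{l7}(b) then applies to
\[
\mathcal S_N=\Big\{\sigma:\sup_{\mu(J)\le a}Z^\sigma(J)\ge t\Big\}.
\]
With Lemma \ref{l6}, this gives $\limsup\Lambda_N/b^+\ge1-2\eps$ a.s.

To verify the hypothesis of Lemma \ref{l7}(b), it is enough to consider subsequences along which $\rho\to\rho_0$. If $\rho_0>0$, let $\mathcal J$ be a maximal family of consecutive windows of mass $a$ in $(k,k+1/M]$. If $\rho_0=0$, let it consist of the one window of mass $a$ with left end $k$. The density of $\mu$ is of order $k^{-1/2}$ on $[k,k+\sqrt k]$. So $\#\mathcal J=N^{\rho_0+o(1)}$, and $|J|=O(a)$ for $J\in\mathcal J$.

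For fixed $k$, let $(u,v,w)$ be $1-\eps$ times an optimal triple with $0\le w\le u/k$, and put
\[
z_1=k\varphi(w),\qquad z_2=\varphi(u)+(k-1)\varphi(v)-z_1 .
\]
For $k\to\infty$, put $u=(1-\eps)u^*$, $w=z_1=0$ and $z_2=\varphi(u)$. By convexity,
\[
z_1\le(1-\eps)\rho_0,\qquad z_1+z_2\le(1-\eps)(1+\rho_0).
\]
Thus \eqref{e9} follows from the next two steps.

\smallskip
\emph{Step 1. Outside an event of $P^\circ$-probability $o(1/M)$, at least $N^{\rho_0-z_1-o(1)}$ windows of $\mathcal J$ satisfy $\bar Z(J)\ge(w-o(1))s$.}

Suppose first that $w=0$. The variable $\bar Z(J)$ is an average of $k$ centred binomial $(B\ell,a)$ variables. By convexity, $E^\circ e^{-\theta\bar Z(J)}\le e^{\lambda\theta^2/2}$ for $\theta\ge0$. Hence $P^\circ(\bar Z(J)<-M^{-1/4}s)\le e^{-\sqrt M/2}$. By Markov's inequality, at least half of the windows qualify, outside an event of probability $2e^{-\sqrt M/2}$.

For $w>0$ we use a construction which is valid for any $2\le k=N^{o(1)}$. Call $(\nu,i)$ a \emph{crossing} if $Y_{\nu,i}-E_{\nu,i+k-1}\le k<Y_{\nu,i}$. This has probability $p_0=e^{-k}k^{k-1}/(k-1)!\asymp k^{-1/2}$. List the crossings in lexicographic order, adding further independent cells to make the list infinite. By lack of memory, the values $Y_{\nu,i}$ at the crossings form an iid sequence $V_1,V_2,\dots$, with $V_m-k$ standard exponential. By (F1) in each residue class, w.o.p.\ the number of crossings in the first $B$ cells is $m_0+O(kM\sqrt N)$, where $m_0=\lfloor p_0k\ell B\rfloor$. The density of $\mu$ at $k+y$ is $p_0(1+y/k)^{k-1}e^{-y}$. Therefore, when $\rho_0>0$,
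\begin{equation}\label{e10}
p_0P^\circ(V_1\in J)=a(1-O(1/M)),\qquad J\in\mathcal J .
\end{equation}

Now let $w>0$, so that $k$ is fixed and $\rho_0>0$. By \eqref{e10} and (F1), the number of marks of $J$ which are not crossings is w.o.p.\ within $o(s)$ of its mean. The number of $V_m\in J$ with $|m-m_0|\le CM\sqrt N$ has mean $O(aM\sqrt N)=o(s)$, and it is $o(s)$ w.o.p. Hence, w.o.p.,
\[
k\bar Z(J)=\sum_{m\le m_0}\big(\one\{V_m\in J\}-P^\circ(V_1\in J)\big)+o(s).
\]
The binomial count on the right has mean $\sim k\lambda$. By (F3), the sum exceeds $kws$ with probability $N^{-z_1+o(1)}$. Since $\rho_0>z_1$, (F4) completes the step.

\smallskip
\emph{Step 2. W.o.p., each such window has $Q(Z^\sigma(J)\ge t)\ge N^{-z_2-o(1)}$.}

Note that $\lim t/s<u$. In cases (I) and (III), the assertion follows from \eqref{e8} and Lemma \ref{l8}(b) with $z=z_2$.

In case (II), the window has $k(\bar Z(J)+B\ell a)$ marks. By Lemma \ref{l8}(c) they occupy at least $m=k\lambda(1+w/\sqrt c-o(1))$ cells. So under $Q$, the variable $Z^\sigma(J)+\lambda$ stochastically dominates a binomial $(m,1/k)$ variable. Put $x=1+u/\sqrt c$. If $k\to\infty$, (F3) shows that this binomial variable exceeds $x\lambda=\lambda+us$ with probability $N^{-z_2+o(1)}$. If $k$ is fixed, Cram\'er's theorem gives the same result. Indeed, with $y=1+v/\sqrt c>0$ and $\bar x=1+w/\sqrt c$, the exponent is
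\[
c\Big\{x\log\frac x{\bar x}+(k-1)y\log\frac y{\bar x}\Big\}=c\{h(x)+(k-1)h(y)-kh(\bar x)\}=z_2 .
\]
This proves \eqref{e9}. \qed

\subsection*{Proof of the lower limit in case (III) for $k\ge2$}
We must show that $\liminf\Lambda_N/b=\sqrt{(1-1/c)_+}$ a.s. If $x^2<1-1/c$, the right side of \eqref{e4} is $2\exp(-M^{c(1-x^2)+o(1)})$, which is summable in $N$. This proves the inequality $\ge$.

For the converse, fix $x>y>0$ with $c(1-y^2)<1$, an integer $K\ge2$, and $\gamma=1/10$. We shall start from a typical phase vector and cancel its few large increments by biasing a fraction $1/K$ of the phases.

Cut $(0,\infty)$ into $d=\lceil K/a\rceil$ consecutive intervals $I_1,\dots,I_d$ of equal mass. A \emph{run} is a union of at most $K$ consecutive $I_i$. Let $A^\sigma$ be the union of all runs of exactly $K$ intervals which contain a run $J$ with $|Z^\sigma(J)|>xb$. Each component of $A^\sigma$ consists of at least $K$ intervals. So for every run $J$, the set $J\setminus A^\sigma$ is a run or is empty, and
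\begin{equation}\label{e11}
|Z^\sigma(J\setminus A^\sigma)|\le xb .
\end{equation}

Let $\mathcal B$ be the set of the last $\lceil B/K\rceil$ cells, and put
\[
X^\sigma=\sum_{\nu\in\mathcal B}X_{\nu,\sigma_\nu},\qquad\Gamma=\sum_{\nu\in\mathcal B}\Gamma_\nu,\qquad\Theta=(1-1/k)\ell\,\#\mathcal B\asymp N/K .
\]
By Hoeffding's and Jensen's inequalities, all $P^\circ$-moments of $\Gamma_\nu(I,J)/\ell$ are bounded, uniformly in the windows $I,J$. We use Hoeffding's inequality, the Marcinkiewicz--Zygmund inequality and \eqref{e5}. They show that w.o.p., for all $I,J$ among the $I_i$ and the grid windows,
\begin{equation}\label{e12}
\max_{\nu,r}|X_{\nu,r}(J)|\le M\sqrt\ell,\qquad|\Gamma(I,J)-E^\circ\Gamma(I,J)|\le NB^{-1/3}.
\end{equation}
We work on this event, and from now on consider only grid windows of mass at most $a$. For deterministic $f$ we have $E^\circ\Gamma(f,f)\le\ell\,\#\mathcal B\int f^2d\mu$. So $\Gamma(J,J)\le2\lambda/K$ for these windows.

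Consider any product law for $(\sigma_\nu)_{\nu\in\mathcal B}$ which gives each value of each phase probability at most $2/k$. Under it, $X^\sigma(J)$ has variance at most $4\lambda/K$, and its summands are smaller than $\sqrt\lambda$ by a power of $N$. There are $e^{O(L)}$ grid windows. By (F1), there is therefore a constant $C_0$, depending only on $c$, such that with probability $1-o(1)$ under this law,
\begin{equation}\label{e13}
X^\sigma(J)\text{ is within }C_0b/\sqrt K\text{ of its mean for all grid windows }J .
\end{equation}

Call $\sigma$ \emph{typical} if
\begin{itemize}
\item[(i)] $|Z^\sigma(J)|\le2b/\sqrt K$ for all windows of mass at most $a/K$;
\item[(ii)] $|A^\sigma|\le a^{y^2}$;
\item[(iii)] $|X^\sigma(J)|\le C_0b/\sqrt K$ for all grid windows.
\end{itemize}
We claim that, with probability tending to one, at least half of all $\sigma$ are typical.

On $\Omega_N$, Lemma \ref{l1} shows that multiplication by $S/n$ moves each end of a window across a mass $O(L/\sqrt N)\le a/M$. So \eqref{e2} and Lemmas \ref{l3} and \ref{l6} give
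\[
\sup_{\mu(J)\le a}|Z^{\sigma^*}(J)-W_0^\circ(J)|=o(b)\quad\text{in probability}.
\]
By (F5) at the bandwidth $a/K$, the vector $\sigma^*$ satisfies (i) with probability tending to one.

Next fix $y<x'<x$, and define $A^\circ$ like $A^\sigma$, from $W_0^\circ$ at the level $x'b$. Then $A^{\sigma^*}\subset A^\circ$ with probability tending to one. By (F1), $P(I_i\subset A^\circ)\le a^{x'^2-o(1)}$ for each $i$. In particular $A^\circ$ avoids $I_1$ and $I_d$ with probability tending to one. By Lemma \ref{l1}, $|I_2\cup\dots\cup I_{d-1}|=O(L)$. So Markov's inequality gives (ii) for $\sigma^*$, with probability tending to one.

Now apply Lemma \ref{l7}(a) to the set of $\sigma$ violating (i) or (ii), and apply \eqref{e13} to $Q$. This proves the claim.

Fix a typical $\sigma$, and set
\[
f=-\frac d\Theta\sum_{I_i\subset A^\sigma}Z^\sigma(I_i)\one_{I_i}.
\]
By (i), $\|f\|_\infty=O(b/\lambda)$, where constants may now depend on $K$. By \eqref{e12}, $\max|X_{\nu,r}(f)|\le M^{O(1)}B^{-1/2}\to0$. Let $Q'$ be the law of the vector $\sigma'$ which agrees with $\sigma$ outside $\mathcal B$ and has independent coordinates in $\mathcal B$, with
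\[
Q'(\sigma'_\nu=r)=\frac{1+X_{\nu,r}(f)}k .
\]
For a grid window $J$, the $Q'$-mean of $X^{\sigma'}(J)$ is $\Gamma(f,J)$. By Lemma \ref{l8}(a), \eqref{e12} and (ii),
\[
\Gamma(f,J)=\Theta\int_Jf\,d\mu+O\big(N\|f\|_\infty(a|A^\sigma|+dB^{-1/3})\big)=\Theta\int_Jf\,d\mu+o(b).
\]
The window $J$ consists of a run, possibly empty, and at most two parts of intervals $I_i$. So \eqref{e11} and (i) give
\[
\Big|Z^\sigma(J)+\Theta\int_Jf\,d\mu\Big|\le(x+8/\sqrt K)b .
\]
We have $Z^{\sigma'}=Z^\sigma-X^\sigma+X^{\sigma'}$. Hence (iii) and \eqref{e13} show that $Q'(\mathcal S_N)\ge1/2$, where
\[
\mathcal S_N=\Big\{\sigma':|Z^{\sigma'}(J)|\le\Big(x+\frac{9+2C_0}{\sqrt K}\Big)b\ \text{ for all grid windows }J\Big\}.
\]

The density of $Q'$ with respect to the uniform law on the phases in $\mathcal B$ has second moment $\prod_{\nu\in\mathcal B}(1+\Gamma_\nu(f,f))\le e^{\Gamma(f,f)}$. By \eqref{e12}, (ii) and $\mu(A^\sigma)\le C|A^\sigma|$,
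\[
\Gamma(f,f)\le N\|f\|_\infty^2\big(\mu(A^\sigma)+d^2B^{-1/3}\big)=O\big(LM^{c(1-y^2)}\big)+o(1)=o(M).
\]
By the Cauchy--Schwarz inequality, the $Q$-probability of $\mathcal S_N$, given that the phases outside $\mathcal B$ are those of $\sigma$, is at least $\frac14e^{-\Gamma(f,f)}=N^{-o(1)}$. At least half of the choices of these phases extend to a typical vector. Therefore $Q(\mathcal S_N)\ge N^{-o(1)}$ with probability tending to one.

Lemmas \ref{l7}(b), \ref{l6} and \ref{l3} now give $\liminf\Lambda_N/b\le x+(9+2C_0)/\sqrt K$ a.s. Let $K\to\infty$, and then let $x$ decrease to $\sqrt{(1-1/c)_+}$. \qed

\subsection*{Proof of the upper limits in case (IV)}
Put $b^+=\chi_Nb$. For fixed $k$ we have $\chi_N\to1$. So for both theorems we must show that $\limsup\Lambda_N/b^+=1$ a.s.

\smallskip
\emph{The inequality $\le$.} Fix $x>1$. By \eqref{e3}, $P(\Lambda_N>2xb)\le N^{1-2x+o(1)}$, which is summable. It is therefore enough to consider groups whose last element $N$ has $\kappa_N\le1/2$. As $\lambda=o(b)$, we may ignore the centring. Put $R=\lceil xb^+\rceil$. Let $F$ be the event that, for some $N'$ in the group, a window of mass at most $a_{N'}$ contains at least $R$ of the variables $kN'D_{i,N'}$.

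Represent the sample of order $n=kN$ by $E_1,\dots,E_n$ as in Section 2. Call a point new if it is absent from the smallest sample of the group. The ranks of the new points form a uniform random subset, independent of the $E_i$. Any $m$ specified ranks are all new with probability at most $\delta^m$.

Choose $O(1/a)$ windows $J^*$ of mass at most $4a$, such that every window of mass at most $2a$ lies in one of them. On $F\cap\Omega_N$, Lemma \ref{l1} shows that for some $J^*$ there are $R$ disjoint strings of consecutive $E_i$ of the following kind. The string has $k+m$ terms for some $m\ge0$, at least $m$ of its $k+m-1$ interior points are new, and its sum lies in $J^*/(1-\delta)$. Now
\[
\sum_{m\ge0}\binom{k+m-1}m\delta^m\int_{J^*/(1-\delta)}\frac{y^{k+m-1}e^{-y}}{(k+m-1)!}\,dy=(1-\delta)^{-k}\mu(J^*)\le5a .
\]
Disjoint strings have independent sums and disjoint sets of interior points, and each string has at most $n$ possible starting places. By \eqref{e1},
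\[
P(F)\le\frac Ca\,\frac{(5k\lambda)^R}{R!}\le N^{1+o(1)}\exp\{-R(1-\kappa_N-o(1))\log(1/c_N)\}=N^{1-x+o(1)} .
\]
This is summable over the groups.

\smallskip
\emph{The inequality $\ge$.} If $\liminf\chi_N=1$, in particular if $k$ is fixed, this follows from Theorem \ref{t3}. Otherwise take $\eps$, $\gamma$, $t=(1-2\eps)b^+\ge b$ and $\mathcal J$ as in the proof of \eqref{e9}, now with $\rho_0=1$. It again suffices to prove \eqref{e9}, since the second assertion of Lemma \ref{l6} can replace the first. Put
\[
R=\lceil(1-\eps)b^+\rceil,\qquad R'=\max(R,\lfloor k\lambda/4\rfloor).
\]
Then $R=o(M)$, so $\lambda/(Rc_N)\to\infty$. Also $c_N^R\ge N^{-2(1-\eps)-o(1)}$.

W.o.p., the number of marks of $J\in\mathcal J$ is at least the number of $V_m\in J$ with $m\le m_0/2$. By \eqref{e10}, the latter is binomial with mean $\sim k\lambda/2$. Let $p_1$ be the probability that it reaches $R'$. Let $p_2$ be the probability that a binomial $(R',1/k)$ variable reaches $R$.

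If $R'>R$, then $p_1\to1$, and (F3) gives $p_2\ge c_N^RN^{-o(1)}$. If $R'=R$, then $k\lambda=O(R)$ and $p_2=k^{-R}$. In this case (F3) and $\chi_N(1-\kappa_N)\le1$ give
\[
p_1\ge(kc_N)^RN^{-o(1)}\ge N^{-1+\eps-o(1)} .
\]
In both cases $p_1p_2\ge c_N^RN^{-o(1)}$, and by (F4), w.o.p.\ at least $N^{1-o(1)}p_1$ windows have $R'$ marks or more.

By Lemma \ref{l8}(c), each of these windows satisfies $Q(Z^\sigma(J)\ge R-b^{2/3}-\lambda)\ge p_2$. Since $R-b^{2/3}-\lambda\ge t$, the sum in \eqref{e9} is at least $N^{1-o(1)}c_N^R\ge N^{-1+2\eps-o(1)}$. This completes the proofs of Theorems \ref{t1} and \ref{t2}. \qed

\subsection*{Proof of Corollary \ref{c1}}
Let $G_N$ be the quantile function of $\Lambda_N/b_N$, and let $V$ be one uniform variable. By Theorem \ref{t3}, $G_N(V)\to1$ a.s. For each $N$, draw a sample from the conditional law of the sample of order $Nk$ given $\Lambda_N/b_N=G_N(V)$. Its reduced spacings process is the required $\bar\alpha_N$. \qed

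\end{document}
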